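# Posterior Sampling for Mean-Field Games: Minimax Rates and Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes are needed to learn a Nash equilibrium of an unknown mean-field game from a model class $\mathcal F$. With $S$ states, $A$ actions, horizon $H$ and returns in $[0,1]$, the answer is $SAH\log|\mathcal F|/\varepsilon^2$, up to one factor of $\log(SAH)$. The best earlier bound scales as $SAH^7\log^3|\mathcal F|/\varepsilon^2$ and needs a probe agent who deviates from the population. Our algorithm sees only one member of the population per episode, and the policies played by the population have total exploitability $O(\sqrt{SAHT\log|\mathcal F|})$ over $T$ episodes. It assumes no contraction, monotonicity or Lipschitz bound. The method takes the posterior-sampling exploiter from zero-sum games and forms the whole population out of such exploiters. It also gives $\sqrt T$ regret when agents have weakly revealing observations of their states.

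## 1 Introduction

A mean-field game (MFG) describes a continuum of identical agents who affect one another through the distribution of their states [1, 2]. It is a standard model for large populations, such as traffic and markets. When the dynamics are unknown, the learner faces a feedback loop: changing the population's policy changes the environment being estimated.

Most guarantees for MFGs assume that best responses contract or that the game is monotone. Huang, Yardim and He [3] replaced these assumptions with a realizable model class $\mathcal F$. The strongest result we know in that setting is due to Huang, He and Krause [4], who asked whether MFGs are statistically harder than single-agent reinforcement learning (RL). For tabular games with rewards in $[0,1/H]$ that are $L_r$-Lipschitz in the mean field, they find an $\varepsilon$-equilibrium with probability $1-\delta$ from

$$\tilde O\Big(\frac{SAH^7(1+L_rH)^2}{\varepsilon^2}\log^3\frac{|\mathcal F|}{\delta}\Big)\tag{1}$$

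trajectories. Their algorithm uses *deviation queries*, in which the population is held at a reference policy while a probe agent explores. The reference policies may be far from equilibrium. To our knowledge, the optimal rate is unknown, and so is whether the probe agent can be dispensed with.

Qiu et al. [5] explore two-player zero-sum games by a different device. An *exploiter* draws a model from a posterior tilted by the best-response value against the current policy, and best responds in that model. They also show that weakly revealing observations require no forced uniform actions, which matters when another player cannot be made to explore. A population that must stay near equilibrium is under a similar restriction. This suggests the question:

> *What is the minimax cost of learning a mean-field game, and can a population attain it from its own play?*

There are three obstacles. First, eluder arguments that compare different episodes are too weak, since each new policy creates a new environment. The corresponding dimension can be exponential in $S$ [4]. Second, without a probe agent, exploiters move the mean field to which they respond. Third, a mixture of best responses is not a Markov policy, and its Markov equivalent depends on the unknown dynamics.

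**Contributions.** **(1)** We introduce the *posterior equilibrium*, in which a population of exploiters best responds to itself. Playing it gives regret $16\sqrt{SAHT\log(|\mathcal F|/\delta)}$ with Markov policies and no deviation queries. **(2)** We prove a lower bound that matches up to $\sqrt{\log(SAH)}$, even with deviation queries. Thus MFGs are harder than single-agent RL by essentially a factor of $\log|\mathcal F|$. **(3)** We prove $\sqrt T$ regret for weakly revealing partially observable MFGs and for MFGs with common noise. The results are statistical, and we make no claim of computational efficiency.

**Related Works.** Algorithms under contraction or monotonicity include [6, 7] and, recently, [8, 9]. Equilibria of partially observed MFGs with a known model are studied in [10].

Exploiters were used with optimism in [11] and with posterior sampling in [12, 5]. We take from [5] the best-response tilt of a model posterior and the treatment of revealing observations without forced exploration. That treatment builds on the operator analyses of [13, 14] and the generalized eluder coefficient (GEC) of [15]. Unlike [5], we accumulate the tilt over episodes and decouple within each episode. These two devices come from feel-good Thompson sampling with contexts [16, 17].

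Fixed points were used to reduce multi-agent exploration to single-agent exploration in [18], and the bridge policy of [4] has a related purpose. Acting on posterior-averaged optimal occupancies was proposed for Bayesian single-agent RL in [19]. Our lower bound places the hard MDP of [20] inside nested intervals, a construction familiar from continuum-armed bandits [21].

**Notations.** We write $\Delta_{\mathcal X}$ for the distributions on $\mathcal X$, $x\wedge y=\min\{x,y\}$, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. The squared Hellinger distance is $D^2_{\rm He}(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $\mathrm{TV}^2\le 2D^2_{\rm He}$.

## 2 Problem Setup

**Fully Observable Mean-Field Game.** The state and action sets $\mathcal S,\mathcal A$ have sizes $S,A$, and the initial law $\mu_1$ is known. A model $f$ consists of kernels $\mathbb P_{f,h}(\cdot\mid s,a,\mu)$ for $h\in[H]$. Each gives the joint law of a reward in $[0,1/H]$ and the next state when the population has state distribution $\mu$. Transition probabilities and mean rewards are continuous in $\mu$.

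A population policy $\pi$ generates a flow recursively. Set $\mu^\pi_{f,1}=\mu_1$. Let $\mu^\pi_{f,h+1}$ be the law of $s_{h+1}$ for an agent who follows $\pi$ under the kernels $\mathbb P_{f,k}(\cdot\mid\cdot,\cdot,\mu^\pi_{f,k})$, $k\le h$. Substituting this flow into the kernels gives an ordinary MDP, the *frozen model* $f[\pi]$.

**Partially Observable Mean-Field Game.** Here an agent sees only $o_h\sim\mathbb O_{f,h}(\cdot\mid s_h,\mu)$, from a set of size $O$. Emissions are continuous in $\mu$, and the initial law is part of the model. Rewards are known functions $r_h(o_h,a_h)\in[0,1/H]$. The frozen model is now a POMDP.

A model is *$\alpha$-revealing* if, for every $h$ and $\mu$, its emission matrix has a left inverse $G$ with $\|Gv\|_1\le\|v\|_1/\alpha$ for all $v$. The condition $\sigma_S(\mathbb O)\ge\alpha_0$ of [5] implies this with $\alpha=\alpha_0/\sqrt S$.

Write $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, with $o_h=s_h$ under full observation. The *plan* of a history-dependent policy is the vector of products $\prod_{k\le h}\pi_k(a_k\mid\tau_{k-1},o_k)$, indexed by histories. Plans form a polytope, and mixing policies averages their plans.

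**Value Function, Best Response, and Nash Equilibrium.** Let $\mathbf P_f^{\sigma,\pi}$ be the law of the observed trajectory of an agent following $\sigma$ in $f[\pi]$. Let $V_f^{\sigma,\pi}\in[0,1]$ be its expected return, and put $V_f^{*,\pi}=\max_\sigma V_f^{\sigma,\pi}$. For the true model $f^*$, the exploitability of $\pi$ is

$$\mathrm{Gap}(\pi)=V_{f^*}^{*,\pi}-V_{f^*}^{\pi,\pi}\ge0 .$$

An *$\varepsilon$-equilibrium* is a policy with gap at most $\varepsilon$.

**Function Approximation.** The learner knows a finite class $\mathcal F$ containing $f^*$. Section 5 discusses infinite classes.

**Online Interaction.** In episode $t$, the learner chooses $\pi^t$ and receives one trajectory $\tau^t\sim\mathbf P_{f^*}^{\pi^t,\pi^t}$, including rewards. The mean field is never observed. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{Gap}(\pi^t).$$

A deviation query would instead return a sample from $\mathbf P_{f^*}^{\sigma,\pi}$ for any chosen pair $(\sigma,\pi)$.

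## 3 Model-Based Posterior Sampling for Mean-Field Games

**A Population of Exploiters.** Suppose each agent draws its own model from a distribution $q$ and best responds, in that model, to the population. The population must then be the aggregate of these responses.

**Definition 1 (Posterior Equilibrium).** Let $q\in\Delta_{\mathcal F}$. Consider a policy $\pi$ together with an optimal policy $\pi_f$ of $f[\pi]$ for each $f$.

**(a)** We call $\pi$ a *mixed posterior equilibrium* if its plan is the $q$-average of the plans of the $\pi_f$.

**(b)** Under full observation, let $\rho_f(h,s,a)$ be the probability that $\pi_f$ visits $(s,a)$ at step $h$ in $f[\pi]$. Put $\bar\rho=\mathbb E_{f\sim q}\rho_f$. A Markov policy $\pi$ is a *Markov posterior equilibrium* if

$$\bar\rho(h,s,a)=\pi_h(a\mid s)\sum_{a'}\bar\rho(h,s,a')\quad\text{for all }h,s,a.\tag{2}$$

Each $\rho_f$ is computed in its own model, so neither definition refers to $f^*$.

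**Lemma 2.** Both kinds of posterior equilibrium exist for every $q$.

**Posterior and Likelihood Function.** Let $p_f^t$ be the density of $\mathbf P_f^{\pi^t,\pi^t}$ with respect to $\sum_g\mathbf P_g^{\pi^t,\pi^t}$. A model gains weight by explaining the data and by promising high best-response values against past populations.

> **Algorithm 1: Posterior Sampling for a Population of Exploiters**
>
> **Input:** class $\mathcal F$ and $\gamma>0$. Let $q^1$ be uniform on $\mathcal F$.
>
> **For** $t=1,\dots,T$:
> 1. Let $\pi^t$ be a posterior equilibrium for $q^t$.
> 2. The population plays $\pi^t$, and one trajectory $\tau^t$ is observed.
> 3. Set $q^{t+1}(f)\propto q^t(f)\exp\big(\gamma V_f^{*,\pi^t}\big)\sqrt{p_f^t(\tau^t)}$.

### 3.1 Regret Analysis

The following condition replaces the GEC. It involves only one population policy at a time. Write

$$\mathcal D(q,\pi)=\mathbb E_{f\sim q}D^2_{\rm He}\big(\mathbf P_f^{\pi,\pi},\mathbf P_{f^*}^{\pi,\pi}\big).$$

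**Definition 3 (Population Decoupling).** The class is *$(d,\zeta)$-decoupling* for a given kind of posterior equilibrium if, for every $f^*\in\mathcal F$, every $q$, and every such equilibrium $\pi$ for $q$,

$$\mathbb E_{f\sim q}V_f^{*,\pi}-V_{f^*}^{\pi,\pi}\le\sqrt{d\,\mathcal D(q,\pi)}+\zeta .$$

**Proposition 4.** Suppose the class is $(d,\zeta)$-decoupling with $d\ge2$. Let $\beta=\log(|\mathcal F|/\delta)$ and $\gamma=\sqrt{\beta/(dT)}$. With probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Reg}(T)\le2\sqrt{dT\beta}+\zeta T$.

Substituting the values of $d$ from Proposition 8 gives our main upper bounds.

**Theorem 5.** Each of the following holds with probability at least $1-\delta$.

**(a)** For fully observable MFGs, Algorithm 1 with Markov posterior equilibria satisfies

$$\mathrm{Reg}(T)\le16\sqrt{SAH\,T\log(|\mathcal F|/\delta)} .$$

**(b)** For a class of $\alpha$-revealing MFGs, Algorithm 1 with mixed posterior equilibria satisfies

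$$\mathrm{Reg}(T)\le\frac{16H}{\alpha}\sqrt{SAO\,T\log(|\mathcal F|/\delta)} .$$

**Corollary 6.** In a fully observable MFG, $O(SAH\varepsilon^{-2}\log(2|\mathcal F|))$ episodes suffice to find a Markov $\varepsilon$-equilibrium with probability $3/4$, without deviation queries. With deviation queries and $\delta\le1/2$, confidence $1-\delta$ is attained in

$$O\Big(\frac{SAH}{\varepsilon^2}\log\frac{|\mathcal F|}{\delta}\,\log\frac1\delta\Big)$$

episodes.

## 4 Lower Bound for Mean-Field Games

Any MDP with our reward scale can be solved in $\tilde O(SAH/\varepsilon^2)$ episodes without a model class [22]. One might therefore hope to remove $\log|\mathcal F|$ from Corollary 6, or to make it additive. Neither is possible.

**Theorem 7.** There are absolute constants $c,c'>0$ with the following property. Let $S\ge9$, $A\ge2$, $H\ge2\log_2S+3$ and $M\ge(SAH)^2$, and put

$$\kappa=\frac{SAH\log M}{\log(SAH)} .$$

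**(a)** For each $\varepsilon\le1/200$, there is a class of at most $M$ fully observable MFGs such that the following holds. Any learner that uses $T$ episodes and returns an $\varepsilon$-equilibrium with probability at least $3/4$ in every model has $T\ge c\kappa/\varepsilon^2$. This remains true with deviation queries.

**(b)** For each $T$, there is a class of at most $M$ such games on which every learner has worst-case expected regret at least $c'\min\{T,\sqrt{\kappa T}\}$.

The hard games satisfy the assumptions of [4]. Their rewards are known and independent of $\mu$. Their transitions are Lipschitz in $\mu$, with a constant that tends to zero with $\varepsilon$.

## 5 Theoretical Analysis

**Examples.** Appendix B proves the following bounds. The last one transfers a single-agent GEC inequality to the game.

**Proposition 8.**

**(a)** Every fully observable class is $(64SAH,0)$-decoupling for Markov posterior equilibria.

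**(b)** Every $\alpha$-revealing class is $(64SAOH^2/\alpha^2,0)$-decoupling for mixed posterior equilibria.

**(c)** Suppose that for every $f^*$ and $\pi$ there is an $n\ge1$ such that, for all $f_1,\dots,f_n\in\mathcal F$ and all optimal policies $\sigma_i$ of $f_i[\pi]$,

$$\sum_{i=1}^n\big(V_{f_i}^{\sigma_i,\pi}-V_{f^*}^{\sigma_i,\pi}\big)\le\Big[d\sum_{j<i\le n}D^2_{\rm He}\big(\mathbf P_{f_i}^{\sigma_j,\pi},\mathbf P_{f^*}^{\sigma_j,\pi}\big)\Big]^{1/2}+n\zeta .$$

Then the class is $(d,\zeta)$-decoupling for mixed posterior equilibria.

Part (a) has two extensions, proved in Appendix B.1.

- **Common noise.** Let $\xi_1,\dots,\xi_H$ be public signals with a known law on a finite set, drawn afresh in each episode. Kernels and policies at step $h$ may depend on $\xi_{1:h}$, and the mean field is the state law conditional on $\xi_{1:h}$. Theorem 5(a) holds unchanged, however many signal paths there are.
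- **Unobserved rewards.** Suppose rewards are not observed, but are known functions that are $L_r$-Lipschitz in $\mu$ for the $\ell_1$ norm. Then one may take $d=128SAH+16H^2L_r^2$. The improvement over (1) therefore does not come from observing rewards.

**Discussion of Infinite Classes.** Suppose the finite class contains a model $g$ with $\mathrm{TV}(\mathbf P_g^{\sigma,\pi},\mathbf P_{f^*}^{\sigma,\pi})\le\delta/T$ for all $\sigma,\pi$. The runs under $g$ and $f^*$ can be coupled to agree with probability $1-\delta$, and each gap changes by at most $2\delta/T$. The regret bounds then hold with probability $1-2\delta$ and an additive term $2\delta$. Thus $|\mathcal F|$ may be replaced by a covering number.

**Proof Sketch of Theorem 5.** We split the gap as

$$\mathrm{Gap}(\pi^t)=\Big(V_{f^*}^{*,\pi^t}-\mathbb E_{q^t}V_f^{*,\pi^t}\Big)+\Big(\mathbb E_{q^t}V_f^{*,\pi^t}-V_{f^*}^{\pi^t,\pi^t}\Big).\tag{3}$$

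When the first term is large, the tilt increases the weight of $f^*$. When the second is large, decoupling shows that the likelihood increases it. The logarithm of this weight can rise by only $\log|\mathcal F|$ in total.

To prove decoupling for Markov policies, we build a surrogate MDP in which $\pi^t$ earns exactly $\mathbb E_{q^t}V_f^{*,\pi^t}$. We couple it to the true frozen model. Charging only for the first disagreement gives the optimal power of $H$.

**Proof Sketch of Theorem 7.** The population divides between two wings, and the equilibrium fraction has about $\log M/\log(SAH)$ hidden binary digits. The evidence for each digit lies in one slightly better choice among order $SAH$ choices. Different digits must be paid for at disjoint sets of population fractions, so their costs add.

# Appendix

## A Existence of Posterior Equilibria

*Proof of Lemma 2.* By induction on $h$, the flow $\mu^\pi_{f,h}$ is a continuous function of the plan of $\pi$. Hence the frozen transition probabilities, emissions, mean rewards and optimal values are continuous too.

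For the mixed equilibrium, take one plan $y_f$ for each model. Map this tuple to the product, over $f$, of the sets of optimal plans in $f[\mathbb E_{g\sim q}y_g]$. Values are linear in the responding plan, so these sets are nonempty and convex. The graph is closed by continuity. Kakutani's theorem gives a fixed point.

For the Markov equilibrium, consider tuples $(\pi,(\rho_f)_f)$ with $\pi$ Markov and $\rho_f\in(\Delta_{\mathcal S\times\mathcal A})^H$. Map such a tuple to the product of two kinds of sets:

- the Markov policies satisfying (2) for the given $(\rho_f)_f$;
- for each $f$, the optimal occupancy measures of $f[\pi]$.

The latter are defined by the flow equations and the requirement that the return equal $V_f^{*,\pi}$. Each set is thus nonempty and defined by linear equations whose coefficients are continuous in the tuple. Kakutani's theorem applies again. ∎

In both cases the fixed points form a compact set with closed graph in $q$. Choosing the lexicographically first one makes Algorithm 1 measurable.

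## B Computation of the Decoupling Coefficient

Fix $q$ and a posterior equilibrium $\pi$. All models below are frozen at $\pi$, so we drop the second policy superscript. We write $*$ for $f^*$ in subscripts, $\mathbb E_f$ for $\mathbb E_{f\sim q}$, and $\mathcal D$ for $\mathcal D(q,\pi)$.

### B.1 Fully Observable Games

*Proof of Proposition 8(a).* For $x=(h,s,a)$, let $K_f(x)$ be the law of the reward and next state in $f[\pi]$. Put $e_f(x)=\mathrm{TV}(K_f(x),K_*(x))$.

**A surrogate MDP.** Define

$$\bar K(x)=\frac{\mathbb E_f[\rho_f(x)K_f(x)]}{\bar\rho(x)}$$

when $\bar\rho(x)>0$, and $\bar K(x)=K_*(x)$ otherwise.

The occupancy of $\pi$ under $\bar K$ is $\bar\rho$. Indeed, the state marginals agree at step one. If they agree at step $h$, then (2) makes the state-action marginals agree. The identity $\bar\rho\bar K=\mathbb E_f[\rho_fK_f]$ and the flow equations for each $\rho_f$ then give agreement at step $h+1$. The same identity shows that the expected return of $\pi$ under $\bar K$ is $\mathbb E_fV_f^{*,\pi}$.

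**Coupling.** Run $\pi$ under $K_*$ and $\bar K$ from the same initial state. Until the runs split, use the same actions and couple their outcomes maximally. Let $x_h$ be the triple visited by the true run, and let $U_h$ indicate that no split occurred before step $h$. Set

$$\lambda_h=U_h\,\mathrm{TV}\big(\bar K(x_h),K_*(x_h)\big),\qquad\Lambda=\sum_h\lambda_h .$$

Returns lie in $[0,1]$, so

$$\mathbb E_fV_f^{*,\pi}-V_*^{\pi}\le\Pr(\text{split})=\mathbb E\Lambda .$$

Given both histories up to the actions at step $h$, the mean of $\sum_{k\ge h}\lambda_k$ is a probability. Hence

$$\mathbb E\Lambda^2\le2\,\mathbb E\sum_h\lambda_h\sum_{k\ge h}\lambda_k\le2\,\mathbb E\Lambda .$$

Since $\Lambda\le(\Lambda\wedge1)+\Lambda^2/4$, it follows that

$$\mathbb E\Lambda\le2\,\mathbb E[\Lambda\wedge1].\tag{4}$$

**Decoupling along a path.** Let $\hat\rho(x)=\max_f\rho_f(x)$, and define

$$W=\sum_hU_h\frac{\hat\rho(x_h)}{\bar\rho(x_h)},\qquad X_f=\sum_he_f(x_h)^2 .$$

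Terms with $U_h=0$ are read as zero. When $U_h=1$, the surrogate run is also at $x_h$. Thus $\Pr(U_h=1,x_h=x)\le\bar\rho(x)$, and

$$\mathbb EW\le\sum_x\hat\rho(x)\le SAH.\tag{5}$$

By convexity of total variation,

$$\Lambda\le\mathbb E_f\sum_hU_h\frac{\rho_f(x_h)}{\bar\rho(x_h)}e_f(x_h).$$

For a fixed path, put $a=\mathbb E_f[X_f\mathbf 1\{X_f\le1\}]$ and $b=q\{f:X_f>1\}$. By Cauchy–Schwarz and $\mathbb E_f\rho_f^2\le\hat\rho\bar\rho$, the models with $X_f\le1$ contribute at most $\sqrt{Wa}$. The others contribute at most $Wb$. Using $u\wedge1\le\sqrt u$ gives

$$\Lambda\wedge1\le\sqrt{Wa}+\sqrt{Wb}\le\sqrt{2W\,\mathbb E_f[X_f\wedge1]} .$$

Lemma 9 and $\mathrm{TV}^2\le2D^2_{\rm He}$ give $\mathbb E\,\mathbb E_f[X_f\wedge1]\le8\mathcal D$. Combining this with (4), (5) and Cauchy–Schwarz yields $\mathbb E\Lambda\le8\sqrt{SAH\,\mathcal D}$. ∎

**Common noise.** The frozen model is an MDP with state $(s,\xi_{1:h})$. Lemma 2 and the proof above apply to it. The number of states enters only in (5). Since $\hat\rho(h,s,\xi_{1:h},a)\le\Pr(\xi_{1:h})$, that bound is still $SAH$.

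**Unobserved rewards.** Let trajectories and kernels omit rewards. The law $\mu^\pi_{f,h}$ is a marginal of $\mathbf P_f^\pi$, so

$$\|\mu^\pi_{f,h}-\mu^\pi_{*,h}\|_1\le\sqrt8\,D_{\rm He}(\mathbf P_f^\pi,\mathbf P_*^\pi).$$

Evaluating each $\rho_f$ with the true frozen rewards therefore changes $\mathbb E_fV_f^{*,\pi}$ by at most $HL_r\sqrt{8\mathcal D}$. The coupling bounds the remaining difference by $8\sqrt{SAH\,\mathcal D}$. Squaring the sum of the two coefficients gives the stated $d$.

### B.2 Weakly Revealing Games

The quantities $V_*^\sigma$ and $D^2_{\rm He}(\mathbf P_f^\sigma,\mathbf P_*^\sigma)$ are affine in the plan of $\sigma$, because the plan is a common factor of both trajectory laws. A mixed posterior equilibrium therefore satisfies

$$V_*^\pi=\mathbb E_fV_*^{\pi_f},\qquad\mathcal D=\mathbb E_{f,g}D^2_{\rm He}\big(\mathbf P_f^{\pi_g},\mathbf P_*^{\pi_g}\big),\tag{6}$$

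where $f,g$ are independent draws from $q$.

*Proof of Proposition 8(b).* By (6), it suffices to bound $\frac12\mathbb E_f\|\mathbf P_f^{\pi_f}-\mathbf P_*^{\pi_f}\|_1$.

Append a step $H+1$ with one state and one observation. Let $\mathbb T_{f,h,a}$ be the column-stochastic transition matrix, and let $G_{f,h}$ be the left inverse of $\mathbb O_{f,h}$. Set $G_{f,H+1}=1$, which obeys the norm bound because necessarily $\alpha\le1$. Define

$$B_{f,h}(o,a)=\mathbb T_{f,h,a}\,\mathrm{diag}\,\mathbb O_{f,h}(o\mid\cdot),\qquad C_{f,h}=G_{f,h}\mathbb O_{*,h},$$

$$R_{f,h}(o,a)=B_{f,h}(o,a)C_{f,h}-C_{f,h+1}B_{*,h}(o,a).$$

**Residuals bound the trajectory error.** Write $B_{f,k:h}=B_{f,k}\cdots B_{f,h}$ along a trajectory. Telescoping gives

$$B_{f,H:1}\mu_{f,1}-B_{*,H:1}\mu_{*,1}=B_{f,H:1}(\mu_{f,1}-C_{f,1}\mu_{*,1})+\sum_hB_{f,H:h+1}R_{f,h}B_{*,h-1:1}\mu_{*,1}.$$

For any policy $\sigma$, history $\tau=\tau_{h-1}$ and vector $v$,

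$$\sum_{o,a}\sigma_h(a\mid\tau,o)\|B_{f,h}(o,a)v\|_1\le\|v\|_1.\tag{7}$$

Let $b_f(\tau)$ be the conditional law of $s_h$ in model $f$, chosen arbitrarily on impossible histories. Following [5], we put the action probability into the feature vector:

$$u^\sigma_{o,a}(\tau)=\sigma_h(a\mid\tau,o)\,b_*(\tau).$$

Multiply the telescoping identity by the plan of $\sigma$, sum absolute values, and apply (7) to the later steps. This gives

$$\|\mathbf P_f^\sigma-\mathbf P_*^\sigma\|_1\le\|\mu_{f,1}-C_{f,1}\mu_{*,1}\|_1+\sum_h\mathbb E_{\tau\sim\mathbf P_*^\sigma}\sum_{o,a}\|R_{f,h}(o,a)u^\sigma_{o,a}(\tau)\|_1.\tag{8}$$

**Hellinger distance bounds the residuals.** Since $G_{f,h}\mathbb O_{f,h}=I$,

$$R_{f,h}b_*=B_{f,h}G_{f,h}\big(\mathbb O_{*,h}b_*-\mathbb O_{f,h}b_f\big)+G_{f,h+1}\big(\mathbb O_{f,h+1}B_{f,h}b_f-\mathbb O_{*,h+1}B_{*,h}b_*\big).$$

The first bracket compares the conditional laws of $o_h$. After multiplication by $\sigma_h(a\mid\tau,o)$, the second compares those of $(o_h,a_h,o_{h+1})$. By (7) and the revealing condition,

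$$\sum_{o,a}\|R_{f,h}(o,a)u^\sigma_{o,a}(\tau)\|_1\le\frac2\alpha\big\|\mathbf P_f^\sigma(\cdot\mid\tau)-\mathbf P_*^\sigma(\cdot\mid\tau)\big\|_1 .$$

Lemma 10 now gives

$$\mathbb E_{\tau\sim\mathbf P_*^\sigma}\Big(\sum_{o,a}\|R_{f,h}(o,a)u^\sigma_{o,a}(\tau)\|_1\Big)^2\le\frac{128}{\alpha^2}D^2_{\rm He}(\mathbf P_f^\sigma,\mathbf P_*^\sigma).\tag{9}$$

**Decoupling.** For each $(h,o,a)$, apply Lemma 11 to the pair $(R_{f,h}(o,a),u^{\pi_f}_{o,a}(\tau))$, with $f\sim q$ and $\tau\sim\mathbf P_*^{\pi_f}$. Sum over $(o,a)$ by Cauchy–Schwarz, and bound the sum of squares by the square of the sum. By (9) and (6),

$$\mathbb E_f\,\mathbb E_{\tau\sim\mathbf P_*^{\pi_f}}\sum_{o,a}\|R_{f,h}(o,a)u^{\pi_f}_{o,a}(\tau)\|_1\le\frac{\sqrt{128\,SAO\,\mathcal D}}{\alpha}.$$

The initial term of (8) equals $\|G_{f,1}(\mathbb O_{f,1}\mu_{f,1}-\mathbb O_{*,1}\mu_{*,1})\|_1$. Its mean over $f$ is at most $\sqrt{8\mathcal D}/\alpha$. Consequently,

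$$\tfrac12\mathbb E_f\|\mathbf P_f^{\pi_f}-\mathbf P_*^{\pi_f}\|_1\le\frac{\sqrt8+H\sqrt{128SAO}}{2\alpha}\sqrt{\mathcal D}\le\frac{8H}{\alpha}\sqrt{SAO\,\mathcal D}.\qquad∎$$

### B.3 Frozen Classes with Low GEC

*Proof of Proposition 8(c).* Draw $f_1,\dots,f_n$ independently from $q$ and take $\sigma_i=\pi_{f_i}$. By (6), the left side of the assumed inequality has mean $n(\mathbb E_fV_f^{*,\pi}-V_*^\pi)$. Each Hellinger term has mean $\mathcal D$. Apply Jensen's inequality and divide by $n$. ∎

## C Proofs for Algorithm 1

### C.1 Proof of Proposition 4

If $\gamma>1/2$, the claimed bound exceeds $T$. Assume therefore that $\gamma\le1/2$. Put

$$\Delta V_t(f)=V_f^{*,\pi^t}-V_{f^*}^{*,\pi^t}\in[-1,1],\qquad\mathcal D_t=\mathcal D(q^t,\pi^t),$$

$$Z_t=\mathbb E_{f\sim q^t}\Big[e^{\gamma\Delta V_t(f)}\sqrt{p_f^t(\tau^t)/p_{f^*}^t(\tau^t)}\Big].$$

The update gives $q^{t+1}(f^*)=q^t(f^*)/Z_t$, so $\prod_tZ_t\ge1/|\mathcal F|$. The mean of $Z_t$ given the past is

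$$m_t=\mathbb E_{f\sim q^t}\Big[e^{\gamma\Delta V_t(f)}\Big(1-D^2_{\rm He}\big(\mathbf P_f^{\pi^t,\pi^t},\mathbf P_{f^*}^{\pi^t,\pi^t}\big)\Big)\Big]>0 .$$

The product $\prod_t(Z_t/m_t)$ has mean one, so it is at most $1/\delta$ with probability at least $1-\delta$. On that event, $-\sum_t\log m_t\le\beta$.

For $|u|\le1$ we have $\frac12\le e^{\gamma u}\le1+\gamma u+\gamma^2$. Hence

$$\log m_t\le m_t-1\le\gamma\,\mathbb E_{q^t}\Delta V_t+\gamma^2-\tfrac12\mathcal D_t .$$

On the same event, it follows that

$$\sum_t\Big(-\mathbb E_{q^t}\Delta V_t+\frac{\mathcal D_t}{2\gamma}\Big)\le\frac\beta\gamma+\gamma T .$$

By (3) and Definition 3,

$$\mathrm{Gap}(\pi^t)\le-\mathbb E_{q^t}\Delta V_t+\frac{\mathcal D_t}{2\gamma}+\frac{\gamma d}2+\zeta .$$

Summing and using $d\ge2$ gives $\mathrm{Reg}(T)\le\beta/\gamma+\gamma dT+\zeta T=2\sqrt{dT\beta}+\zeta T$. ∎

### C.2 Proof of Corollary 6

Apply Theorem 5(a) with $\delta=1/8$ and $T$ large enough that its bound is at most $\varepsilon T/8$. By Markov's inequality, a uniformly chosen iterate has gap above $\varepsilon$ with probability at most $1/4$.

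For the second claim, use failure probability $\delta/3$ and make the regret bound at most $\varepsilon T/4$. Draw $k=\lceil\log_2(3/\delta)\rceil$ iterates independently. Except with probability $2\delta/3$, one of them has gap at most $\varepsilon/2$.

Fix a candidate $\pi$. The models $f[\pi]$ form a class of MFGs that ignore the mean field, and deviation queries let us run Algorithm 1 on this class. Use $O(SAH\varepsilon^{-2}\log(|\mathcal F|k/\delta))$ episodes. By Theorem 5(a) and Azuma's inequality, the average return is within $\varepsilon/8$ of $V_{f^*}^{*,\pi}$, except with probability $\delta/(6k)$. Rollouts of $\pi$ estimate $V_{f^*}^{\pi,\pi}$ equally well.

All candidate gaps are thus estimated within $\varepsilon/4$, except with probability $\delta/3$. The candidate with the smallest estimate has gap at most $\varepsilon$. ∎

## D Proof of Theorem 7

**The two wings.** Let $K$ be the largest power of two with $4K+5\le S$, and let $J=\lceil H/4\rceil$. From the initial state, action 1 leads to the left wing and every other action leads to the right wing. Agents never change wings. The mass $z$ of the right wing is therefore set by the first step of the population policy, and it can be read from every later mean field.

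Each wing contains a waiting state, a complete binary tree with $K$ leaves, and absorbing good and bad states. An agent makes three choices:

1. It leaves the waiting state for the root at one of the steps $2,\dots,J+1$, with departure forced at the last.
2. It descends deterministically to a leaf of its choice.
3. It takes one of $A$ actions, which leads at random to the good or bad state.

Call the combination of these choices an *arm*. Each wing has $N=JKA$ arms. Since $S/13\le K\le S/4$ and $J\ge3$,

$$\max\{6,\,SAH/52\}\le N\le SAH/2 .$$

The good state pays $1/H$ at each of the last $J$ steps, and all other rewards are zero. The assumption on $H$ gives $2J+\log_2K+2\le H$, so every agent is absorbed by the first paying step. An agent's expected return is thus $J/H\ge1/4$ times its success probability.

**The class.** Let $m=\lfloor\log M/\log(SAH)\rfloor-1$, so that $m\ge\log M/(3\log(SAH))$. A model is indexed by digits $\theta_1,\dots,\theta_m\in\{0,1\}$ and arms $i_0,\dots,i_m\in[N]$. There are at most $(2N)^{m+1}\le M$ models.

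Let $I_0=[1/3,2/3]$. For $k\ge1$, let $I_k$ be the second or fourth fifth of $I_{k-1}$, according to $\theta_k$. Write $I_k=[l_k,u_k]$ and $w_k=5^{-k}/3$. With $[\cdot]_0^1$ denoting clipping to $[0,1]$, define for $0\le k\le m$

$$\phi_k^R(z)=\Big[\frac{z-l_k}{w_{k+1}}\Big]_0^1,\qquad\phi_k^L(z)=\Big[\frac{u_k-z}{w_{k+1}}\Big]_0^1 .$$

For each wing $v\in\{L,R\}$, set $\phi_{-1}^v=1$ and $\psi_k^v=\phi_{k-1}^v-\phi_k^v$. Since $\phi_k^v>0$ implies $\phi_{k-1}^v=1$, these continuous weights have the following properties.

1. For each $v$ and $z$, they are nonnegative and sum to at most one. At most two are nonzero.
2. The weight $\psi_k^v$ depends only on $\theta_{1:k}$. For $k\ge1$ it vanishes outside $I_{k-1}$.
3. For $z\le l_m$, the right weights sum to one and the left weights vanish. For $z\ge u_m$, the reverse holds.

Put $\eta=25\varepsilon\le1/8$. Arm $i$ of wing $v$ succeeds with probability

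$$\frac12+\eta\sum_{k=0}^m\psi_k^v(z)\,\mathbf 1\{i=i_k\}.\tag{10}$$

The transitions are Lipschitz in $\mu$ with constant $O(5^m\varepsilon)$.

**Every $\varepsilon$-equilibrium has $z\in I_m$.** Suppose $z\le l_m$. By properties 1 and 3, some right arm has a bonus of at least $\eta/2$, and no left arm has a bonus. The left wing holds mass $1-z\ge1/3$. The gap is therefore at least

$$\frac14\cdot\frac\eta2\cdot\frac13>\varepsilon .$$

The case $z\ge u_m$ is symmetric.

**The cost of one digit.** Draw all digits and arms independently and uniformly, and call the resulting model $f$. Let $n=\lfloor N/(200\eta^2)\rfloor\ge1$. After the learner stops, append $n$ episodes in which its output policy is played.

Fix $k\in[m]$. Stop the transcript after the $n$-th episode with $z\in I_{k-1}$, or at the end if there is no such episode. Let $N_k\le n$ count the episodes in this stopped transcript with $z\in I_k$.

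Let $f^{(k)}$ be the model obtained by deleting the terms $k,\dots,m$ from (10). Under $f^{(k)}$, the stopped transcript and the earlier parameters are jointly independent of $(\theta_{k:m},i_{k:m})$. The two possible intervals $I_k$ are disjoint, so $\mathbb EN_k\le n/2$ under $f^{(k)}$.

The models $f$ and $f^{(k)}$ differ only in the outcome of the chosen arm, and only when $z\in I_{k-1}$. For $p,p'\in[1/2,5/8]$, the Bernoulli relative entropy is at most $5(p-p')^2$. For fixed $z,v,i$, averaging over the deleted arms gives

$$\mathbb E\Big(\sum_{j\ge k}\psi_j^v(z)\mathbf 1\{i=i_j\}\Big)^2\le\mathbb E\sum_{j\ge k}\psi_j^v(z)\mathbf 1\{i=i_j\}\le\frac1N .$$

Let $Q_f$ denote the law of the stopped transcript under $f$. The chain rule and the independence just noted give

$$\mathbb E\,\mathrm{KL}\big(Q_{f^{(k)}}\,\|\,Q_f\big)\le\frac{5n\eta^2}{N}\le\frac1{32}.$$

By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $1/8$. Under the true model we therefore have $\mathbb EN_k\le5n/8$.

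**Adding the costs.** If the learner succeeds, every appended episode has $z\in I_m$. For each $k$, the stopped transcript then contains $n$ episodes in $I_{k-1}$. Of these, $n-N_k$ lie in $I_{k-1}\setminus I_k$, and none of those is an appended episode. The sets $I_{k-1}\setminus I_k$ are disjoint. Hence, on every outcome,

$$T\ge\sum_{k=1}^m\big(n\,\mathbf 1\{\text{success}\}-N_k\big).$$

Taking expectations gives

$$T\ge mn\Big(\frac34-\frac58\Big)\ge\frac{mN}{3200\,\eta^2}\ge\frac{c\kappa}{\varepsilon^2},$$

which proves (a).

For (b), take $\varepsilon=\min\{1/200,\frac12\sqrt{c\kappa/T}\}$ and let the learner output a uniformly chosen iterate. Since $T<c\kappa/\varepsilon^2$, part (a) gives a model in which this iterate has gap above $\varepsilon$ with probability greater than $1/4$. The expected regret in that model is at least $\varepsilon T/4$. ∎

## E Supporting Lemmas

The following facts are variants of standard ones. We include their proofs.

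**Lemma 9.** Let $P,Q$ be the trajectory laws of one policy in two MDPs with the same initial law and with kernels $K,K'$. Put $Y=\sum_hD^2_{\rm He}(K(x_h),K'(x_h))$. Then $\mathbb E_P[Y\wedge1]\le4D^2_{\rm He}(P,Q)$.

*Proof.* Write $D^2=D^2_{\rm He}(P,Q)$ and $y=Y\wedge1$. Let $L$ be the product of the one-step likelihood ratios $dK'/dK$, taken for the absolutely continuous parts. Then $\mathbb E_P\sqrt L=1-D^2$ and $\mathbb E_PL\le1$, so $\mathbb E_P(1-\sqrt L)^2\le2D^2$.

The square root of the $h$-th ratio has conditional mean $1-D^2_{\rm He}(K(x_h),K'(x_h))$. Iterating gives $\mathbb E_P[\sqrt L\,e^Y]\le1$. Since $e^Y\ge1+y$, we obtain $\mathbb E_P[\sqrt L\,y]\le D^2$. Finally, $1\le2\sqrt L+(1-\sqrt L)^2$ gives $\mathbb E_Py\le4D^2$. ∎

**Lemma 10.** For two laws $P,Q$ of a pair $(\tau,\tau')$ and any versions of their conditional laws,

$$\mathbb E_{\tau\sim P}\|P(\cdot\mid\tau)-Q(\cdot\mid\tau)\|_1^2\le32D^2_{\rm He}(P,Q).$$

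*Proof.* Let $Q'$ have the $\tau$-marginal of $P$ and the conditional law of $Q$. Then $D_{\rm He}(Q,Q')$ equals the distance between the two marginals, which is at most $D_{\rm He}(P,Q)$. By the triangle inequality,

$$\mathbb E_{\tau\sim P}D^2_{\rm He}\big(P(\cdot\mid\tau),Q(\cdot\mid\tau)\big)=D^2_{\rm He}(P,Q')\le4D^2_{\rm He}(P,Q).$$

Now use $\|\cdot\|_1^2\le8D^2_{\rm He}$. ∎

**Lemma 11.** Let $(R,u)$ be a finitely supported random pair consisting of a matrix and a vector in $\mathbb R^S$. Let $u'$ be a copy of $u$ that is independent of the pair. Then $\mathbb E\|Ru\|_1\le\sqrt{S\,\mathbb E\|Ru'\|_1^2}$.

*Proof.* Let $\Sigma=\mathbb E[uu^\top]$. Almost surely $u$ lies in the range of $\Sigma$. For every sign vector $w$,

$$w^\top Ru\le\|u\|_{\Sigma^\dagger}\|R^\top w\|_\Sigma\le\|u\|_{\Sigma^\dagger}\big(\mathbb E_{u'}\|Ru'\|_1^2\big)^{1/2}.$$

Maximize over $w$, apply Cauchy–Schwarz, and use $\mathbb E\|u\|^2_{\Sigma^\dagger}=\operatorname{rank}\Sigma\le S$. ∎
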